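\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fp}{\mathfrak p}
\newcommand{\fc}{\mathfrak c}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\la}{\lambda}
\spnewtheorem*{defi}{Definition}{\bfseries}{\rmfamily}
\numberwithin{equation}{section}

\begin{document}

\title{When a Linear System over a Commutative\\ Domain Costs Only One Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $R$ be $\mathbb Z[t_1,\dots,t_d]$ with $d\ge1$, or a finitely generated
domain over an infinite field that is regular in codimension one. We give a
randomized algorithm that solves a linear system in $R$ with as many ring
operations as a matrix multiplication, up to a constant, and the solution of a
single linear equation.

For every finitely generated domain over an infinite field we then find exactly
how many single equations a system of $n$ equations requires. The model consists
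of algorithms of bounded length that use ring operations, may depend on the
matrix, and receive an arbitrary solution of each equation. The number is $0$
for Dedekind domains, $1$ for the other domains regular in codimension one, and
$n$ for all the rest.

As an application, the exponent in any degree bound for ideal membership in
$d=3q$ variables over an infinite field is at least $3^{d/3}$.
\end{abstract}

\section{Introduction}

Throughout, $R$ is a commutative domain and $K$ is its field of fractions.
A {\em ring operation\/} is an addition, a subtraction, a multiplication, a
comparison with zero, or a division. A division returns the quotient if it lies
in $R$ and reports failure otherwise. We fix $\beta>2$ such that two matrices of
order $n$ can be multiplied in $O(n^\beta)$ operations. Our subject is the system
\begin{equation}\label{sys}
Ax=c,\qquad 0\ne A\in R^{n\times m},\quad c\in R^n,
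\end{equation}
whose solutions are sought in $R^m$. We write $r=\rank A$.

For $n=1$ this is the ideal membership problem, so a method for one equation
cannot be dispensed with. We therefore assume a {\em solver\/}. Given
$a_1,\dots,a_N,b\in R$, it returns some $w\in R^N$ with $\sum a_iw_i=b$, or
reports that there is none. We ask how much harder a system is than one
equation. The paper treats (1)~the combination of rational solutions,
(2)~the reduction to one equation, (3)~the least number of calls to the solver,
and (4)~the degrees of solutions in polynomial rings.

\smallskip
(1). {\bfseries Combining rational solutions}.
Over $K$, both the system and the adjoint matrix can be handled at the cost of
matrix multiplication \cite{Mal}. Giesbrecht \cite{Gie} and Mulders and
Storjohann \cite{MS99,MS04} obtain a solution in $\mathbb Z$ or $k[t]$ from a few
random solutions in $K$ with coprime denominators. Malaschonok \cite{Mal}
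proposed this scheme for any domain in which $1$ can be expanded in the
generators of a unit ideal. He asked how to estimate the number of rational
solutions for rings other than $\mathbb Z$.

Section~\ref{rat} shows that the known estimate carries over to Dedekind
domains, and that over $k[t_1,t_2]$ the scheme need not terminate. A different
method is needed there.

\smallskip
(2). {\bfseries Reducing a system to one equation}.
The classical method for a coherent ring treats the equations one after another
\cite{LQ}. It needs {\em all\/} solutions of each equation, and these determine
the unknowns and the coefficients of the next one. Over polynomial rings one can
also use Gr\"obner bases of modules, or encode the rows by new variables.

In Section~\ref{one} we make a random unimodular change of the unknowns and
then eliminate with exact divisions \cite{Bar}. One equation in $m-r+1$ unknowns
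remains, and its coefficients are minors. Suppose that $R$ is a Krull domain
with sufficiently spread random elements and that \eqref{sys} is solvable. We
prove that, with high probability, back substitution turns {\em every\/} solution
of this equation into a solution of the system in $R$. For $n\le m$ the cost is
$O(mn^{\beta-1})$ ring operations and one call.

The underlying algebra is Bourbaki's theorem that a finitely generated
torsion-free module over a normal Noetherian domain is an extension of an ideal
by a free module \cite{Bou}. See \cite{EE,SUV} for its versions with general
elements. We add a probability estimate and the application to linear systems.

\smallskip
(3). {\bfseries The least number of calls}.
The main result is Theorem~\ref{tri}. Let $R$ be finitely generated over an
infinite field. Allow randomized algorithms of bounded length, made of ring
operations and calls, that depend on $A$ in any way. Then the number of calls
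needed for $n$ equations is exactly $0$, $1$ or $n$. One call suffices for all
systems if and only if $R$ is regular in codimension one; integral closedness is
not required.

The lower bound follows from an inequality for the local numbers of generators
of the ideals given to the solver (Theorem~\ref{weight}). It also shows that the
number $m-r+1$ above is optimal. We know of no earlier lower bound for this
problem. Counting derivatives to bound the information in an exact computation
is an old idea, found for instance in \cite{Abe}.

\smallskip
(4). {\bfseries Polynomial rings}.
A solvable equation of degree $\Delta$ in $d$ variables over a field has a
solution of degree $(2\Delta)^{2^{O(d)}}$ \cite{Her,Laz}. Mayr and Meyer
\cite{MM} proved that a double exponential is necessary. The largest lower bound
on the exponent that we know of is Yap's $2^{(1/2-o(1))d}$ \cite{Yap}.

Our reduction adds no variables, so a hard system gives a hard equation. In
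Section~\ref{pol} we obtain in this way the exponent $3^{d/3}>2^{0.528d}$, for
infinite fields and $d$ divisible by $3$. This does not meet the upper bounds.

\section{Reduction of a System to One Equation}\label{one}

Let $a_1,\dots,a_m$ be the columns of $A$ and let $M=AR^m$ be the module they
generate. For a prime $\fp$ we denote by $\kappa(\fp)$ the residue field of
$R_\fp$, and we put $V_\fp=M_\fp/\fp M_\fp$.

In this section $R$ is a {\em Krull domain}. This means that the rings $R_\fp$
for the primes of height one are discrete valuation rings, their intersection is
$R$, and a nonzero element lies in only finitely many of these primes. Factorial
domains and integrally closed Noetherian domains are Krull domains.

If $\fp$ is zero or has height one, then $M_\fp$ is free of rank $r$. So $V_\fp$
has dimension $r$ over $\kappa(\fp)$.

\subsection{Rational Solutions}\label{rat}

The {\em denominator ideal\/} of $x\in K^m$ is $\{f\in R: fx\in R^m\}$. If the
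denominator ideals of solutions $x_i\in K^m$ contain elements $f_i$ with sum $1$,
then $\sum f_ix_i$ is a solution in $R^m$. The following argument is essentially
that of \cite{MS99,MS04}.

\begin{proposition}
Let $R$ be a Dedekind domain, let $r=n$, and let \eqref{sys} be solvable in $R$.
Let $\delta$ be a nonzero minor of order $n$ that lies in $\nu$ maximal ideals.
Take the solution given by Cramer's rule for $\delta$. Take also the solutions
$Q(AQ)^{-1}c$ for $s$ independent uniform matrices $Q\in\{0,1\}^{m\times n}$,
discarding those with $AQ$ singular. Then the denominator ideals generate $R$
with probability at least $1-\nu(3/4)^s$.
\end{proposition}

\begin{proof}
Only a maximal ideal $\fp$ containing $\delta$ can contain all these ideals.
A column of $Q$ falls into a given subspace of $\kappa(\fp)^m$ of codimension $i$
with probability at most $2^{-i}$. So the columns of $AQ$ form a basis of $V_\fp$
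with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. They then form a basis
of $M_\fp$, and $Q(AQ)^{-1}c\in R_\fp^m$.
\qed\end{proof}

Thus $O(\log(\nu+2))$ rational solutions suffice on average. Over $k[t_1,t_2]$,
in contrast, consider the equation
\[
t_1x_1+t_2x_2=t_1+t_2^2 ,
\]
which has the solution $(1,t_2)$. After any change of the unknowns with
coefficients in $k$, Cramer's rule gives a solution whose denominator is a linear
form. Such denominators never generate the unit ideal.

\subsection{The Theorems on Exact Back Substitution}

For a matrix $T=(t_{ij})$, where $r\le i\le m$ and $1\le j<r$, put
\[
U=\begin{pmatrix} I_{r-1}&0\\ T&I_{m-r+1}\end{pmatrix},\qquad AU=(B\mid C).
\]
The columns of $B$ are $b_j=a_j+\sum_{i\ge r}t_{ij}a_i$ for $j<r$. The columns of
$C$ are $a_r,\dots,a_m$.

\begin{defi}
The matrix $T$ is {\em good\/} if $\rank B=r-1$ and every $z\in K^{r-1}$ with
$Bz\in M$ lies in $R^{r-1}$.
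A random element of $R$ with finitely many values is {\em $\sigma$-spread\/} if,
for $\fp=0$ and for every prime $\fp$ of height one, each residue class modulo
$\fp$ has probability at most $1/\sigma$.
\end{defi}

For example, a uniform element of a $\sigma$-element subset of a subfield of $R$
is $\sigma$-spread. Section~\ref{samp} gives other examples.

\begin{theorem}\label{good}
Let $R$ be a Krull domain, and let the entries of $T$ be independent and
$\sigma$-spread. Suppose that, for every value of $T$, each nonzero minor of $AU$
lies in at most $\nu$ primes of height one. Then $T$ is good with probability at
least $1-(r-1)(2\nu+1)/\sigma$.
\end{theorem}

\begin{proof}
Here $\fp$ runs over zero and the primes of height one. It suffices that
$b_1,\dots,b_{r-1}$ be independent in every $V_\fp$. Indeed, they are then part of
a basis of $M_\fp$. So $Bz\in M$ implies $z\in R_\fp^{r-1}$ for all $\fp$, and
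hence $z\in R^{r-1}$.

Let $j<r$. Fix the first $j-1$ columns of $T$, and suppose that
$b_1,\dots,b_{j-1}$ are independent in every $V_\fp$. Let $W_\fp$ be the quotient
of $V_\fp$ by their span. We show that $b_j$ vanishes in some $W_\fp$ with
probability at most $(2\nu+1)/\sigma$. Summation over $j$ then proves the theorem.

The space $W_\fp$ has dimension $r-j+1$ and is spanned by $a_j,\dots,a_m$.
Omitting the $r-1-j$ vectors $a_{j+1},\dots,a_{r-1}$, we find that
\begin{equation}\label{two}
a_j,a_r,\dots,a_m \text{ span a subspace of } W_\fp
\text{ of dimension at least } 2 .
\end{equation}
In particular, some $a_i$ with $i\ge r$ is nonzero in $W_\fp$. When the other
coefficients are fixed, at most one residue class of $t_{ij}$ makes $b_j$ vanish.
Therefore
\begin{equation}\label{fixed}
\Pr(b_j=0 \text{ in } W_\fp)\le 1/\sigma \quad\text{for each fixed } \fp .
\end{equation}

There may be infinitely many primes, so we reveal column $j$ in two stages.
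Choose $l\ge r$ with $a_l\ne0$ in $W_0$. Choose a nonzero minor $\Delta_1$ of
order $j$ of the matrix $(b_1,\dots,b_{j-1},a_l)$. By \eqref{fixed}, the primes
containing $\Delta_1$ contribute at most $\nu/\sigma$.

Now reveal $b=b_j-t_{lj}a_l$. The probability that $b$ vanishes in $W_0/Ka_l$ is
at most $1/\sigma$. If some $a_i$ with $i\ge r$ is nonzero in this quotient, this
follows as before. Otherwise $b$ equals $a_j$ there, and $a_j$ is nonzero there by
\eqref{two}.

If $b$ does not vanish in $W_0/Ka_l$, then $(b_1,\dots,b_{j-1},b,a_l)$ has a
nonzero minor $\Delta_2$ of order $j+1$. It does not depend on $t_{lj}$, and it is
unchanged when $b$ is replaced by $b_j$. So it is a minor of $AU$.

If $\Delta_2\notin\fp$, then $b_1,\dots,b_j$ are independent in $\kappa(\fp)^n$,
and hence in $V_\fp$. There remain at most $\nu$ primes that contain $\Delta_2$
but not $\Delta_1$. For each of them $a_l\ne0$ in $W_\fp$, so at most one residue
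class of $t_{lj}$ makes $b_j$ vanish. These primes contribute at most $\nu/\sigma$.
\qed\end{proof}

Suppose that $\rank B=r-1$. Order the equations so that the first $r$ rows of
$AU$ are independent and the first $r-1$ rows of $B$ form a nonsingular matrix
$B_0$. Write the first $r$ rows of $(B\mid C\mid c)$ as
\[
\begin{pmatrix} B_0&C_0&c_0\\ B_1&C_1&c_1\end{pmatrix}.
\]
Let $\delta=\det B_0$, and let $B_0^*$ be the adjoint of $B_0$. For $r=1$ the
matrix $B_0$ is empty and $\delta=1$. Elimination of the first $r-1$ unknowns
leaves the equation
\begin{equation}\label{eq}
(\delta C_1-B_1B_0^*C_0)\,y=\delta c_1-B_1B_0^*c_0 .
\end{equation}
Its coefficients and its right side are the minors of order $r$ that border $B_0$.
Back substitution is the map
\begin{equation}\label{back}
y\longmapsto x=\begin{pmatrix} z\\ y+Tz\end{pmatrix},
\qquad z=\delta^{-1}B_0^*(c_0-C_0y).
\end{equation}

\begin{theorem}\label{bij}
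Let $T$ be good and let \eqref{sys} be solvable in $R$. Then \eqref{back} is a
bijection from the solutions of \eqref{eq} in $R^{m-r+1}$ to the solutions of
\eqref{sys} in $R^m$.
\end{theorem}

\begin{proof}
The system is consistent, so it is equivalent to its first $r$ equations. Hence
\eqref{back} is a bijection between the two solution sets over $K$. Since $U$ is
unimodular, $x$ has entries in $R$ exactly when $y$ and $z$ do. If a solution $y$
has entries in $R$, then $Bz=c-Cy$ lies in $M$, because $c\in M$. As $T$ is good,
$z$ has entries in $R$.
\qed\end{proof}

\subsection{The Algorithm and Its Cost}

The algorithm computes $r$, draws $T$, and forms \eqref{eq}. It calls the solver,
applies \eqref{back}, and checks that $Ax=c$. If any step fails, it answers
``no solution''.

\begin{corollary}\label{alg}
Under the assumptions of Theorem~\ref{good}, and for $n\le m$, the algorithm uses
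$O(mn^{\beta-1})$ ring operations and at most one call. A returned vector is
always a solution. The answer ``no solution'' is wrong with probability at most
$(r-1)(2\nu+1)/\sigma$.
\end{corollary}

\begin{proof}
Correctness follows from Theorems~\ref{good} and~\ref{bij}. An operation in $K$
on unreduced fractions costs $O(1)$ ring operations. The rank, the order of the
rows, $\delta$ and $B_0^{-1}$ are found in $O(mn^{\beta-1})$ operations in $K$
\cite{IMH}. Exact divisions then give $\delta$ and $B_0^*$ in $R$. The remaining
work is a fixed number of matrix products and $r-1$ divisions.
\qed\end{proof}

If the solver can also describe all solutions of one equation, we obtain all
solutions of the system, and the error can be removed.

\begin{corollary}
Let $\rank B=r-1$, and let $y_1,\dots,y_s$ generate the solutions in $R^{m-r+1}$ of
\eqref{eq} for $c=0$. Then $T$ is good if and only if all the vectors
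$\delta^{-1}B_0^*C_0y_i$ have entries in $R$. In that case the images of the $y_i$
under \eqref{back}, with $c=0$, generate the solutions of $Ax=0$ in $R^m$.
\end{corollary}

\begin{proof}
If $T$ is good, apply Theorem~\ref{bij} with $c=0$. Conversely, let $Bz\in M$.
Then $Bz=Bz'+Cy$ for some $z'$ and $y$ with entries in $R$. So $y$ solves the
homogeneous equation, and $z=z'+\delta^{-1}B_0^*C_0y$ has entries in $R$.
\qed\end{proof}

\section{The Number of Calls in Finitely Generated Domains}

In this section $R$ is a domain finitely generated over an infinite field $k$. It
is {\em regular in codimension one\/} if $R_\fp$ is a discrete valuation ring for
every prime of height one. Fields count as Dedekind domains.

\subsection{Domains Regular in Codimension One}

Let $\bar R$ be the integral closure of $R$. It is a Krull domain and a finite
$R$-module. Let $\gamma_1,\dots,\gamma_s$ generate the conductor
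$\fc=\{f\in R: f\bar R\subset R\}$. These elements depend only on $R$, and we use
them as constants.

\begin{theorem}\label{r1}
Let $R$ be regular in codimension one and let $n\le m$. There is a randomized
algorithm for \eqref{sys} that uses $O(mn^{\beta-1})$ ring operations and at most
one call, and draws its random elements from a finite set $\Sigma\subset k$.
A returned vector is always a solution. A solvable system is missed with
probability $O(1/|\Sigma|)$, where the constant depends only on $R$ and $A$.
\end{theorem}

\begin{proof}
A prime of height one of $\bar R$ contracts to a prime of height one of $R$, at
which $R$ is integrally closed. So it does not contain $\fc$. It follows that
$\sum\la_i\gamma_i$, with independent uniform $\la_i\in\Sigma$, is a
$|\Sigma|$-spread element of $\bar R$.

Put $r-1$ zero columns in front of $A$, and draw the entries of $T$ in this way.
Then $B=AT$ and $C=A$, and \eqref{eq} has coefficients in $R$.

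Suppose that $T$ is good over $\bar R$ and that \eqref{sys} has a solution in
$R^m$. That solution also satisfies \eqref{eq}, so the solver returns some
$y\in R^m$. By Theorem~\ref{bij} over $\bar R$, the vector $z$ of \eqref{back} has
entries in $\bar R$. The entries of $T$ lie in $\fc$. Hence
\[
y+Tz=y+\delta^{-1}\bigl(TB_0^*(c_0-C_0y)\bigr)
\]
is a solution in $R^m$, and it is computed by divisions in $R$. The cost is as in
Corollary~\ref{alg}.

It remains to bound $\nu$ independently of $\Sigma$. All the minors in question
lie in one finite-dimensional $k$-subspace of $R$. Choose a Noether normalization
$P\subset\bar R$, and let $g$ be the degree of $K$ over the fraction field of $P$.
On that subspace the norm is a form with fixed coefficients, so its values in $P$
have bounded degree. A prime of height one that contains $f\ne0$ lies over an
irreducible factor of the norm of $f$. At most $g$ primes lie over each factor.
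\qed\end{proof}

\subsection{The Lower Bound}

\begin{defi}
An {\em algorithm for $A$\/} is a finite computation tree with input $c$. Its
nodes are ring operations and calls, and it may use any constants from $R$.
A {\em randomized algorithm for $A$\/} is a probability distribution on countably
many such trees. The solver may return any solution, and its choice may depend on
the computation so far.
\end{defi}

The trees may be arbitrarily large and may depend on $A$ in any way. Finiteness
excludes methods such as a search through all of $R^m$.

Fix a prime $\fp$ of $R$, of any height. Consider a call with coefficients
$a_1,\dots,a_N$, and let $\mu$ be the least number of generators of the ideal
$(a_1,\dots,a_N)R_\fp$. The {\em weight\/} of the call is $\max(\mu-1,0)$ if it
returns a solution, and $0$ otherwise.

\begin{theorem}\label{weight}
Suppose that the $m$ columns of $A$ generate $M_\fp$ minimally. For every
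randomized algorithm for $A$ and every $\varepsilon>0$ there are a vector $c\in M$
and a strategy of the solver with the following property. The probability that
the algorithm returns a solution of \eqref{sys} after calls of total weight less
than $m-r$ is smaller than $\varepsilon$.
\end{theorem}

\begin{proof}
We treat a division as a call with one unknown; its weight is zero. First
consider a single tree.

\smallskip
{\em Step 1: a run with indeterminates.}
Take a vector $\la_0$ of $m$ indeterminates. Run the tree on $c=A\la_0$ over the
domain $R\otimes_k k(\la_0)$. New vectors of indeterminates $\la_1,\la_2,\dots$ are
adjoined during the run. Zero tests and solvability are decided in the current
ring.

Suppose that the $j$th solvable call is $\sum a_iw_i=b$, with $N_j$ unknowns, over
the ring $R\otimes_k k(\la_0,\dots,\la_{j-1})$. Over this ring choose a solution
$u_j$, and a matrix $G_j$ whose columns generate the solutions of the homogeneous
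equation. Answer the call by
\[
w^{(j)}=u_j+G_j\la_j .
\]

Let $\la$ be the list of all indeterminates at the end of the run. Let $O$ be the
localization of $R[\la]$ at the prime $\fp R[\la]$. It contains
$R\otimes_k k(\la)$. Denote the rank of $G_j$ modulo $\fp O$ by $N_j-\mu_j$, and
choose a set $I_j$ of that many rows of $G_j$ that are independent modulo $\fp O$.

These rows define a surjective map onto $O^{I_j}$. Consequently each $a_i$ with
$i\in I_j$ is an $O$-combination of the $\mu_j$ other coefficients. So if
$\mu_j>0$, those other coefficients are not all zero: otherwise all $a_i$ would
vanish and $G_j$ would have rank $N_j$ modulo $\fp O$.

\smallskip
{\em Step 2: if this run returns $x$ with $Ax=c$, then}
\begin{equation}\label{ineq}
\sum_j\max(\mu_j-1,0)\ge m-r .
\end{equation}
A $K$-derivation $\partial$ of $K(\la)$ may be prescribed freely on the
indeterminates. If the prescribed values lie in $O$, then $\partial O\subset O$.
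We have
\[
\partial w^{(j)}=\partial u_j+(\partial G_j)\la_j+G_j\,\partial\la_j .
\]
The first two terms depend only on $\partial\la_0,\dots,\partial\la_{j-1}$. So,
given $\partial\la_0\in O^m$, we can choose $\partial\la_1,\partial\la_2,\dots$ in
turn, with entries in $O$, so that
\begin{equation}\label{kill}
\partial w^{(j)}_i=0\qquad\text{for all } j \text{ and all } i\in I_j .
\end{equation}
Let $\partial_1,\dots,\partial_m$ be such derivations, with $\partial_l\la_0$ equal
to the $l$th unit vector.

From $Ax=A\la_0$ we get $A(\partial_lx-\partial_l\la_0)=0$. The columns of $A$ are
minimal generators and $O$ is flat over $R_\fp$, so the kernel of $A$ in $O^m$ lies
in $\fp O^m$. Thus the matrix $(\partial_1x,\dots,\partial_mx)$ is the identity
modulo $\fp O$, and it is invertible. Let $\mathcal D$ be the span of the
$\partial_l$ over $K(\la)$. It has dimension $m$, its elements satisfy
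\eqref{kill}, and none of its nonzero elements annihilates $x$.

We now impose linear conditions on $\partial\in\mathcal D$. Since
$\partial c=A\,\partial\la_0$, the requirement $\partial c=0$ amounts to $r$
conditions.

Suppose that $\partial$ annihilates $c,w^{(1)},\dots,w^{(j-1)}$. The data $a_i,b$
of the $j$th solvable call are polynomials over $R$ in these vectors, so
$\partial$ annihilates them too. Hence
\[
\sum_{i\notin I_j}a_i\,\partial w^{(j)}_i=0 .
\]
By Step~1, the requirement $\partial w^{(j)}=0$ amounts to at most
$\max(\mu_j-1,0)$ further conditions.

A derivation that meets all these conditions annihilates every computed element,
including $x$. It is therefore zero. This proves \eqref{ineq}.

\smallskip
{\em Step 3: specialization.}
We use generic freeness \cite[Theorem~14.4]{Eis}: a finite module over a finitely
generated algebra over a Noetherian domain becomes free over that domain after one
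nonzero element is inverted. It gives a nonzero $h\in k[\la]$ with the following
properties, where $\Gamma=k[\la,1/h]$ and $R_\Gamma=R\otimes_k\Gamma$.
\begin{itemize}
\item All elements of the run, and the entries of all $G_j$, lie in $R_\Gamma$.
The columns of $G_j$ generate the homogeneous solutions over $R_\Gamma$.
\item For each call with coefficients $a$ and right side $b$, the modules
$R_\Gamma/(a)$, $R_\Gamma/(a,b)$ and $(a,b)/(a)$ are free over $\Gamma$.
\item Each nonzero element of the run has a coordinate, in a $k$-basis of $R$, that
is a unit of $\Gamma$.
\end{itemize}
Give $\la$ values in $k$ with $h(\la)\ne0$. The zero tests keep their outcomes. By
freeness, the module $(a,b)/(a)$ and the module of homogeneous solutions both
commute with the specialization. So unsolvable calls stay unsolvable, and we obtain
a legitimate run over $R$ along the same path.

The specialized $G_j$ presents the ideal of the $j$th solvable call. Its rank modulo
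$\fp$ is at most $N_j-\mu_j$. So this ideal needs at least $\mu_j$ generators over
$R_\fp$. If the run of Step~1 returned no solution, neither does the specialized
run; here we count the entries of $Ax-c$ among the elements of the run. Otherwise
the total weight is at least $m-r$, by \eqref{ineq}.

\smallskip
{\em Step 4: random trees.}
Draw the values of $\la_0,\la_1,\dots$ independently and uniformly from a finite set
$\Sigma\subset k$. The solver gives the specialized answers as long as they are
defined and legitimate, and any correct answers afterwards. For each tree,
$\Pr(h(\la)=0)\le\deg h/|\Sigma|$. The average of these probabilities over the trees
tends to zero as $|\Sigma|$ grows, by dominated convergence. Take $\Sigma$ so large
that the average is below $\varepsilon$. Some fixed value of $\la_0$ then gives the
required $c$.
\qed\end{proof}

\begin{corollary}\label{unit}
If $R$ is not a Dedekind domain, there is a matrix $A$ with one row for which no
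randomized algorithm that calls the solver only with right side $1$ solves all
solvable systems \eqref{sys} with a fixed positive probability.
\end{corollary}

\begin{proof}
Some maximal ideal $\fp$ is not locally principal. Let the entries of $A$ be minimal
generators of $\fp R_\fp$, so that $m-r\ge1$. A call with right side $1$ has weight
zero.
\qed\end{proof}

\begin{corollary}
Let $R=k[t_1,t_2]$ and $1\le r<m$. There is an $r\times m$ matrix of rank $r$ such
that a randomized algorithm for it with one call and a fixed positive probability of
success must use an equation with at least $m-r+1$ unknowns.
\end{corollary}

\begin{proof}
Take $\fp=(t_1,t_2)$ and $M=\fp^{m-r}\oplus R^{r-1}$, which has $m$ minimal generators
at $\fp$. A call with $N$ unknowns has weight at most $N-1$.
\qed\end{proof}

\subsection{The Exact Number of Calls}

Let $\ell_R(n)$ be the least integer $\ell$ with the following property. For every
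matrix $A$ with $n$ rows there is a randomized algorithm for $A$ that makes at most
$\ell$ calls and, for every $c\in M$ and every solver, returns a solution with
probability at least $1/2$. Divisions are not counted as calls.

\begin{theorem}\label{tri}
Let $R$ be a domain finitely generated over an infinite field. For every $n\ge1$,
\[
\ell_R(n)=
\begin{cases}
0&\text{if $R$ is a Dedekind domain,}\\
1&\text{if $R$ is regular in codimension one and $\dim R\ge2$,}\\
n&\text{if $R$ is not regular in codimension one.}
\end{cases}
\]
\end{theorem}

\begin{proof}
If $R$ is a Dedekind domain, then $M$ is projective, so the map $R^m\to M$ has a
section. The section is given by a matrix over $K$ and is evaluated by ring
operations.

In the second case one call suffices by Theorem~\ref{r1}, after adding zero columns
if $m<n$. One call is necessary by Corollary~\ref{unit}, after adding zero rows.

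For any $R$, $n$ calls suffice. Let $A_i$ be the $i$th row of $A$. Let the columns of
$H_i$ generate the solutions of the first $i-1$ homogeneous equations; the entries of
$H_i$ serve as constants. Suppose that $x$ satisfies the first $i-1$ equations. Since
the system is solvable, so is the equation $A_iH_iy=c_i-A_ix$. For any solution $y$,
the vector $x+H_iy$ satisfies the first $i$ equations.

Finally, let $\fp$ have height one, and suppose that $R_\fp$ is not a discrete
valuation ring. In a Noetherian local domain of dimension one the numbers of
generators of ideals are bounded \cite{Coh}. Let $e\ge2$ be their maximum for $R_\fp$,
and let $g_1,\dots,g_e\in R$ minimally generate an ideal of $R_\fp$. Consider the $n$
equations
\[
g_1x_{i1}+\dots+g_ex_{ie}=c_i,\qquad i=1,\dots,n .
\]
The columns of this system are minimal generators at $\fp$, and $m-r=n(e-1)$. Each
call has weight at most $e-1$. By Theorem~\ref{weight}, $n$ calls are necessary.
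\qed\end{proof}

In particular, if one call always suffices for two equations, it suffices for any
number of equations.

The lower bounds concern the model defined above. They do not cover algorithms that
inspect the representation of ring elements, or solvers that return all solutions.
For instance, if $R$ is given as a quotient of a polynomial ring, one can lift the
system and apply Corollary~\ref{alg} with a solver for the polynomial ring.

\section{Linear Systems in Polynomial Rings}\label{pol}

\subsection{The Choice of Random Elements}\label{samp}

Let the entries of $A$ have degree at most $D$. The rings below are factorial, so
$\nu$ is a bound on the number of distinct irreducible factors of a minor.

{\em The ring $k[t_1,\dots,t_d]$ with $k$ infinite.}
Draw the entries of $T$ from $\sigma$ elements of $k$. Then $\nu\le rD$.

{\em The ring $k[t_1,\dots,t_d]$ with $k$ finite and $d\ge2$.}
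Use $\sum_{i=1}^L(\epsilon_it_1^i+\epsilon_i't_2^i)$ with random bits
$\epsilon_i,\epsilon_i'$. An irreducible polynomial cannot divide both a nonzero
polynomial in $t_1$ and a nonzero polynomial in $t_2$. So this element is
$2^L$-spread, and $\nu\le r(D+L)$.

{\em The ring $\mathbb Z[t_1,\dots,t_d]$ with $d\ge1$.}
Use $a+\sum_{i=1}^L\epsilon_it_1^i$ with $a$ uniform in $\{1,\dots,2^L\}$. If
$\fp\cap\mathbb Z=0$, the values of $a$ are distinct modulo $\fp$. Otherwise a prime
$\fp$ of height one is generated by a prime number, and the values of the sum are
distinct modulo $\fp$. So the element is $2^L$-spread.

A nonzero polynomial has at most $\deg f+\log_2\|f\|_1$ irreducible factors, where
$\|f\|_1$ is the sum of the absolute values of its coefficients. If the entries of
$A$ have norm at most $2^h$, then
\[
\nu\le r\bigl(D+h+2L+1+\log_2(rm)\bigr).
\]
Thus $L=O(\log((m+D+h)/\varepsilon))$ gives error at most $\varepsilon\le1/2$ in
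Corollary~\ref{alg}.

\subsection{The Degrees of Solutions}

Let $k$ be infinite. Let $H_d(\Delta)$ be the least number such that every solvable
equation over $k[t_1,\dots,t_d]$, with coefficients and right side of degree at most
$\Delta$, has a solution of degree at most $H_d(\Delta)$.

\begin{corollary}\label{deg}
A solvable system over $k[t_1,\dots,t_d]$ of rank $r$, with entries and right side of
degree at most $D$, has a solution of degree at most $H_d(rD)+rD$.
\end{corollary}

\begin{proof}
By Theorem~\ref{good} there is a good $T$ with entries in $k$. Equation \eqref{eq} has
degree at most $rD$, and \eqref{back} raises the degree by at most $rD$.
\qed\end{proof}

\begin{theorem}\label{low}
Let $k$ be infinite, let $q,D\ge1$, and put $\Delta=3\cdot5^qD$. Then
\[
H_{3q}(\Delta)\ge D^{3^q}-\Delta .
\]
In particular, $H_d(\Delta)=\Omega(\Delta^{3^{d/3}})$ for each fixed $d$ divisible
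by~$3$.
\end{theorem}

As in \cite{MM,Yap}, the proof uses a device for taking powers several times with the
same auxiliary variables. Yap squares the exponent with two new variables. We cube it
with three.

\begin{defi}
A {\em counter of order $e$\/} with auxiliary variables $u=(u_1,\dots,u_s)$ is a
finitely presented $k[t,u]$-module $E$ with two distinguished generators $S,F$ and a
$k[t]$-linear map $\varphi:E\to k[t]$ such that
\[
u_1S=\dots=u_sS=0,\qquad F=t^eS,\qquad \varphi(S)=1 .
\]
\end{defi}

\begin{lemma}\label{sub}
Let $E$ be a counter of order $e$ with $n$ generators and relations of degree at most
$D\ge1$. Let $V$ be a module with $g$ generators over a polynomial ring $P$ over $k$.
Suppose that its relations have degree at most one, except for $h$ relations
$v_j'=\alpha_j^ev_j$, where $v_j,v_j'$ are generators and $\alpha_j$ is a variable.

Then there is a $P[u]$-module $V'$ with $g+hn$ generators and relations of degree at
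most $D$ whose first $g$ generators span a copy of $V$. This copy is annihilated by $u$
and is a direct summand of $V'$ over $P$.
\end{lemma}

\begin{proof}
Let $E_j=E\otimes_{k[t]}P$, where $t$ acts on $P$ as $\alpha_j$. It has elements
$S_j,F_j$ and a $P$-linear map $\varphi_j:E_j\to P$. Regard $P^g$ as a $P[u]$-module
annihilated by $u$. Define $V'$ as the quotient of $P^g\oplus E_1\oplus\dots\oplus E_h$
by the relations of $V$ of degree at most one and by
\[
v_j=S_j,\qquad v_j'=F_j\qquad(j=1,\dots,h).
\]
Then $v_j'=\alpha_j^ev_j$ holds in $V'$, which gives a map $V\to V'$.

In the other direction, map $P^g$ onto $V$ naturally, and send $f\in E_j$ to
$\varphi_j(f)v_j$. This $P$-linear map respects the listed relations. Each of these
relations is annihilated by $u$, so their spans over $P[u]$ and over $P$ coincide.
Hence the map descends to $V'$ and is a left inverse of $V\to V'$.
\qed\end{proof}

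\begin{proof}[of Theorem~\ref{low}]
The relation $F=t^DS$ defines a counter of order $D$ with $n_0=2$ generators and no
auxiliary variables.

Suppose that a counter of order $e$ is given. Over $P=k[t,\xi,\eta,\zeta]$ take the
module $V$ with generators $w,w_1,w_2,w_3,S,F$ and relations
\begin{gather*}
w_1=t^ew,\quad w_2=\xi^ew,\quad w_3=\eta^ew,\quad S=\xi^ew_2,\quad F=\zeta^ew_2,\\
\eta w=\xi w_1,\qquad \zeta w_2=\xi w_3,\qquad \xi S=\eta S=\zeta S=0 .
\end{gather*}
It is generated by $w$, and
\[
V\cong P/(\eta-t^e\xi,\ \zeta\xi^e-\xi\eta^e,\ \xi^{2e+1},\ \eta\xi^{2e},\ \zeta\xi^{2e}).
\]
In $V$ we have $(\zeta-t^{e^2}\xi)\xi^e=0$. Therefore
\[
F=\zeta^e\xi^e=t^{e^3}\xi^{2e}=t^{e^3}S .
\]
Substitute $\eta=t^e\xi$ and $\zeta=t^{e^2}\xi$, and take the coefficient of $\xi^{2e}$.
This defines a $k[t]$-linear map $V\to k[t]$ that sends $S$ to $1$.

By Lemma~\ref{sub}, $V'$ is a counter of order $e^3$ with auxiliary variables
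$u,\xi,\eta,\zeta$. After $i$ such steps we have a counter of order $D^{3^i}$ with $3i$
auxiliary variables and relations of degree at most $D$. Its number of generators is
$n_i=6+5n_{i-1}=(7\cdot5^i-3)/2$.

Now put $e=D^{3^{q-1}}$. Over $P=k[\xi,\eta,\zeta]$ take the module $V$ with generators
$w,w_1,w_2,w_3$ and relations
\[
w_1=\eta^ew,\quad w_2=\zeta^ew,\quad w_3=\xi^ew,\qquad \xi w=w_1,\quad \eta w_2=w .
\]
This is a form of the Masser--Philippon example \cite{Bro}. We have
$V\cong k[\zeta,\zeta^{-1}]$ with $w=1$, $\eta=\zeta^{-e}$, $\xi=\zeta^{-e^2}$ and
$w_3=\zeta^{-e^3}$. Lemma~\ref{sub} gives a module $V'$ over a polynomial ring in $3q$
variables, with $n=4+3n_{q-1}\le3\cdot5^q$ generators.

The condition $fw_3=w$ in $V'$ is a system of $n$ linear equations of degree at most
$D$. Its unknowns are $f$ and the multipliers of the relations. It is solvable, with
$f=\zeta^{e^3}$. In any solution, the substitution $u=0$, $\eta=\zeta^{-e}$,
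$\xi=\zeta^{-e^2}$ turns $f$ into $\zeta^{e^3}$. Hence $\deg f\ge e^3=D^{3^q}$.

Since $rD\le nD\le\Delta$, Corollary~\ref{deg} gives
$H_{3q}(\Delta)+\Delta\ge D^{3^q}$.
\qed\end{proof}

\end{document}
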